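# Online Advertising with Arbitrary Monotone Spatial Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ads shown close together take attention from one another. Aggarwal, Wang and Zhao modeled this by placing $m$ slots in a metric space and discounting each ad by a function of its distances to the other displayed ads. They gave a constant approximation for one discount function, proved $m^{1-\varepsilon}$-hardness for a second in general metrics, and left other discount functions open.

We treat all monotone discount functions at once, meaning that an ad never suffers when a competitor is removed or moved farther away. For slots in Euclidean space of fixed dimension, we give a randomized polynomial-time $O(\log m)$-approximation that uses only value queries. The same bound holds in every metric if halving all distances costs an ad at most a constant factor. The exponent of the logarithm is optimal across fixed dimensions: for every $\varepsilon>0$, a $(\log m)^{1-\varepsilon}$-approximation in dimension $O(1/\varepsilon)$ would put NP in randomized quasi-polynomial time. In the plane, every constant factor is NP-hard.

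We also give truthful mechanisms in fixed dimension. With a private value for each slot, we obtain truthful-in-expectation mechanisms with ratio $O(\log m)$ for additive interference, and with constant ratio for the Product-Distance model ($24$ in the plane). With one private value per advertiser, every public monotone click model has a universally truthful $O(\log^2 m)$-approximation.

## 1 Introduction

A platform that fills a page with ads has to decide which slots to leave empty. Each additional ad earns something, but it also draws attention from its neighbors. Aggarwal, Wang and Zhao [AWZ26] proposed a framework for this trade-off, in which an ad's value is multiplied by a discount that depends on its distances to the other displayed ads.

They analyzed two discounts and found very different behavior. If the discount is the distance to the nearest ad, there is an $18$-approximation. If it is the product of all distances, then in general metrics showing a single ad is essentially the best one can do in polynomial time. They named weighted combinations and richer forms of attention decay as open directions.

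A platform does not choose its discount function. It estimates one from clicks, and the estimate need not have a convenient formula. We therefore ask: *how well can ads be allocated if all we know is that crowding hurts?*

We show that on a Euclidean page this assumption suffices for a logarithmic approximation. For a general discount function, we know of no earlier guarantee better than the factor $m$ obtained by showing one ad.

### 1.1 Our Model

There are $n$ advertisers and $m\ge2$ slots, which are distinct points of a metric $d$. A matching $M\subseteq[n]\times[m]$ occupies a set $S(M)$ of slots and has welfare
$$\mathsf{SW}(M)=\sum_{(i,j)\in M}V_i(j,S(M)),$$
where $V_i\ge0$. We write $\mathsf{OPT}$ for the maximum welfare. In [AWZ26], $V_i(j,S)=v_{i,j}\,\delta(j,S)$. Our allocation algorithm also allows a different discount function for every advertiser and slot.

Let $B(j,r)$ be the set of slots within distance $r$ of $j$, boundary included. The *profile* of $S$ at $j$ is
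$$N_S(j,r)=|(S\setminus\{j\})\cap B(j,r)|.$$

**Monotone valuations.** The valuations are *monotone* if, for all $i$ and all $j\in S\cap T$,
$$N_T(j,r)\le N_S(j,r)\ \text{ for all } r\quad\Longrightarrow\quad V_i(j,T)\ge V_i(j,S).$$
This combines the axioms of [AWZ26] with their informal requirement that crowding weakens with distance. Both of their models are monotone. We access valuations through an oracle that returns $V_i(j,S)$.

**Stable valuations.** Monotone valuations are *$\beta$-stable* if
$$N_T(j,r)\le N_S(j,2r)\ \text{ for all } r\quad\Longrightarrow\quad V_i(j,T)\ge V_i(j,S)/\beta.$$
For example, sort the distances from $j$ to the other ads and pad the list with the diameter. Every nonnegative, nondecreasing, concave function of this list is $2$-stable. This includes the Nearest-Neighbor model and all nonnegative combinations of the sorted distances.

**Product and additive models.** Two families with $V_i(j,S)=v_{i,j}\delta(j,S)$ will receive separate attention:
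$$\delta(j,S)=\prod_{j'\in S\setminus\{j\}}\kappa(d(j,j'))\qquad\text{and}\qquad\delta(j,S)=g\Big(\sum_{j'\in S\setminus\{j\}}f(d(j,j'))\Big).$$
In a *product model*, $\kappa$ is nondecreasing with values in $[0,1]$. The Product-Distance model is the case $\kappa(r)=r$ on a page of diameter $1$.

In an *additive model*, $f$ and $g$ are nonnegative and nonincreasing, and $g(0)=1$. The argument of $g$ is the *interference* at $j$. We assume that for each $t\ge1$ we can compute $\tau_t\in(0,\infty]$ such that $g\ge2^{-t}$ below $\tau_t$ and $g<2^{-t}$ above it.

**Allocation and auction.** Ratios of randomized algorithms refer to expected welfare. A mechanism is *truthful in expectation* if honest bidding always maximizes expected utility, and *universally truthful* if this holds for every outcome of its coins. As in [AWZ26], zero-value advertisers are available to occupy slots; we call them *house ads*. Our algorithms treat real inputs, such as distances, as exact.

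### 1.2 Our Results

**One algorithm for all monotone models.**

> **Result 1.1** (Informal Theorem 2.1). Monotone valuations on slots in $\mathbb R^D$, for fixed $D$, admit a randomized polynomial-time $O(\log m)$-approximation. In an arbitrary metric, $\beta$-stable valuations admit an $O(\beta\log m)$-approximation.

An ad's value may depend on crowding at every scale, so there is no evident linear program to round. We generate one using a maximal inequality: any fractional placement of $k$ ads, once thinned by a constant factor, leaves at least half of the ads in any other $k$-ad placement no more crowded than they already were. Consequently, a fractional matching either can be rounded or violates a linear inequality that a good solution satisfies. The ellipsoid method then finds one that can be rounded.

**Hardness.** The logarithm arises only from grouping ads by value. This loss is nearly unavoidable.

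> **Result 1.2** (Informal Theorems 4.1 and 4.2). Consider additive models in which $f$ and $g$ are step functions given in the input. For every $\varepsilon>0$, there is no polynomial-time $(\log m)^{1-\varepsilon}$-approximation in dimension $O(1/\varepsilon)$, unless NP has randomized quasi-polynomial algorithms. In the plane, there is no constant approximation unless P = NP.

**Truthful mechanisms.**

> **Result 1.3** (Informal Theorems 3.1 and 3.3). Let the slots lie in $\mathbb R^D$ for fixed $D$.
> - If $\delta$ is public and all $v_{i,j}$ are private, there are truthful-in-expectation mechanisms with ratio $O(1)$ for product models and $O(\log m)$ for additive models.
> - If only a value per click is private, every public monotone click model has a universally truthful $O(\log^2m)$-approximation. The ratio is $O(\log m)$ if all advertisers have the same click model.

Thus the $m^{1-\varepsilon}$-hardness of the Product-Distance model disappears on a two-dimensional page. The last statement also extends the $O(\log m)$ guarantee of [AWZ26] for factorized valuations to every monotone discount on such a page.

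Two gaps remain. In the plane, we do not determine where between a constant and $\log m$ the optimal ratio lies. We also do not give a truthful mechanism for arbitrary monotone discounts when all $v_{i,j}$ are private.

### 1.3 Related Work

**Externalities in advertising.** The closest work is [AWZ26], whose Nearest-Neighbor algorithm builds on the relaxation for sum-min diversification in [BGMS16]. Earlier models describe competition through user choice [GM08] or sequential scanning [KM08]. Randomly withholding ads to make click rates exact has recently been used in cascade auctions [LLZHQ26]. Section 3.1 uses a similar step.

**Wireless interference.** Ásgeirsson and Mitra [AM11], following Dinitz [Din10], analyze no-regret learning by showing that a few transmitters can spoil only a few links of an optimal solution. Our cutting planes follow the same principle. Kesselheim [Kes12] obtains a logarithmic approximation for general utilities of the signal-to-interference ratio by reducing to thresholds, as we do. Hoefer, Kesselheim and Vöcking [HKV11] obtain truthful spectrum auctions by LP rounding. In these models interference enters through a single sum, whereas our valuations may depend on the whole profile.

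**Tools.** Lemma 2.3 is a finite form of classical maximal inequalities. Its Euclidean part is the Besicovitch covering argument [Mat95], with cones as in [Sto77], and its metric part appears in [Saw05]. Rounding inside the ellipsoid method goes back to [CFLP00]. Our mechanisms use the scaled VCG approach of [LS11], the reduction of [HWZ11], and a sampled price as in [HK13]. The planar gadget adapts the recursive composition of Label Cover in [HK03].

## 2 Logarithmic Approximation for Monotone Models

Let $\gamma_D$ cones with apex at the origin cover $\mathbb R^D$, such that two vectors in one cone make an angle of at most $60^\circ$. We can take $\gamma_2=6$, and a $\frac12$-net of the sphere gives $\gamma_D\le5^D$. By the law of cosines, for every point $z$ the slots split into $\gamma_D$ classes such that
$$d(j,j')\le\max\{d(z,j),d(z,j')\}\quad\text{for } j,j' \text{ in the same class.}\tag{1}$$
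Let $H_m=\sum_{k\le m}1/k$.

**Theorem 2.1.** *For monotone valuations given by a value oracle, there is a randomized polynomial-time algorithm with approximation ratio*

1. *$192\,\gamma_DH_m$, if the slots lie in $\mathbb R^D$;*
2. *$192\,\beta H_m$ in any metric, if the valuations are $\beta$-stable for a given $\beta$.*

We prove both parts together. Set $(\gamma,\Delta,\beta)=(\gamma_D,1,1)$ in the first case and $(\gamma,\Delta)=(1,2)$ in the second. In both cases,
$$N_T(j,r)\le N_S(j,\Delta r)\ \text{ for all } r\quad\Longrightarrow\quad V_i(j,T)\ge V_i(j,S)/\beta.\tag{2}$$

### 2.1 Reduction to a Single Threshold

A *$(k,\theta)$-matching* is a matching $M$ of $k$ pairs with $V_i(j,S(M))\ge\theta$ for every $(i,j)\in M$.

**Lemma 2.2.** *There is a randomized polynomial-time algorithm that, given $k$ and $\theta$, returns a matching. If a $(k,\theta)$-matching exists, the expected welfare is at least $k\theta/(96\gamma\beta)$.*

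We prove the lemma in Section 2.3 and first derive the theorem.

*Proof of Theorem 2.1.* Let $v^*=\max_{i,j}V_i(j,\{j\})$, so that $v^*\le\mathsf{OPT}$. Run Lemma 2.2 for all $k\le m$ and all $\theta=2^{-t}v^*$ with $0\le t\le\lceil2\log_2m\rceil$, and return the best matching found.

Let $a_1\ge a_2\ge\cdots$ be the values of the ads in an optimal matching. By monotonicity $a_1\le v^*$, and we may assume $v^*>0$. Some $k$ has $ka_k\ge\mathsf{OPT}/H_m$, since otherwise the values would sum to less than $\mathsf{OPT}$. Then $a_k\ge v^*/m^2$, so one of our thresholds satisfies $a_k/2<\theta\le a_k$.

Deleting ads does not hurt those that remain, so the top $k$ ads form a $(k,\theta)$-matching. The corresponding run has expected welfare at least $\mathsf{OPT}/(192\gamma\beta H_m)$. ∎

### 2.2 A Crowding Inequality

Let $\nu$ assign nonnegative weights to the slots, let $O$ be a set of slots, and let $\lambda>0$. Call $j\in O$ *swamped* if some radius $r_j\ge0$ satisfies
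$$\nu(B(j,r_j))\ge\lambda\,|O\cap B(j,\Delta r_j)|.$$

**Lemma 2.3.** *At most $\gamma\,\nu([m])/\lambda$ slots of $O$ are swamped.*

*Proof.* Process the swamped slots in nonincreasing order of $r_j$.

In the Euclidean case, keep $j$ unless it lies in the ball of a slot already kept. Two kept slots satisfy $d(j,j')>\max\{r_j,r_{j'}\}$. If both of their balls contain a slot $z$, then by (1) they belong to different classes at $z$. So every slot lies in at most $\gamma$ kept balls.

In the metric case, keep $j$ unless its ball meets a ball already kept. The kept balls are disjoint. A discarded slot lies within distance $2r_j$ of a kept slot $j$ whose ball it met.

In both cases the balls $B(j,\Delta r_j)$ of the kept slots cover all swamped slots. The number of swamped slots is therefore at most
$$\sum_{j\text{ kept}}|O\cap B(j,\Delta r_j)|\le\frac1\lambda\sum_{j\text{ kept}}\nu(B(j,r_j))\le\frac{\gamma\,\nu([m])}{\lambda}.\qquad∎$$

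### 2.3 Proof of Lemma 2.2 via Rounding or Cutting

Set $\lambda=2\gamma$. Let $P_k$ be the polytope of fractional matchings of size $k$:
$$x\ge0,\qquad\sum_jx_{i,j}\le1\ \ \forall i,\qquad\sum_ix_{i,j}\le1\ \ \forall j,\qquad\sum_{i,j}x_{i,j}=k.$$
For $x\in P_k$, give slot $j$ the weight $\nu(j)=\sum_ix_{i,j}$.

The oracle accepts only sets, so we convert $x$ into a *probe set* $T_j(x)$ for each slot $j$. Scan the other slots in nondecreasing order of distance from $j$. Mark a slot whenever the running total of $\nu$ reaches a new positive multiple of $\lambda$. Let $T_j(x)$ consist of $j$ and the marked slots. No slot weighs more than $\lambda$, so
$$N_{T_j(x)}(j,r)=\big\lfloor\nu(B(j,r)\setminus\{j\})/\lambda\big\rfloor.\tag{3}$$
Define
$$\mathsf{Bad}(x)=\{(i,j):V_i(j,T_j(x))<\theta/\beta\}.$$
For a set $A$ of pairs, write $x(A)=\sum_{(i,j)\in A}x_{i,j}$.

> **Algorithm 1: Allocation for a single threshold**
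>
> 1. Find $x\in P_k$ with $x(\mathsf{Bad}(x))\le k/2$, as described below. If the search fails, return $\varnothing$.
> 2. Sample each pair $(i,j)$ independently with probability $x_{i,j}/(12\lambda)$. Let $\widetilde S$ be the set of slots in sampled pairs.
> 3. Return the sampled pairs $(i,j)\notin\mathsf{Bad}(x)$ such that (a) no other sampled pair uses $i$ or $j$, and (b) $N_{\widetilde S}(j,r)\le N_{T_j(x)}(j,r)$ for all $r$.

**Claim 2.4.** *If $M$ is a $(k,\theta)$-matching, then $|M\cap\mathsf{Bad}(x)|\le k/2$ for every $x\in P_k$.*

*Proof.* Apply Lemma 2.3 with $O=S(M)$. At most $\gamma k/\lambda=k/2$ slots are swamped. If $(i,j)\in M$ and $j$ is not swamped, then for every $r$,
$$\nu(B(j,r))<\lambda\,(N_O(j,\Delta r)+1).$$
By (3), $N_{T_j(x)}(j,r)\le N_O(j,\Delta r)$. By (2), $V_i(j,T_j(x))\ge\theta/\beta$. ∎

**Efficiency of Algorithm 1.** Consider
$$Q=\{y\in P_k:\ y(\mathsf{Bad}(x))\le k/2\ \text{ for all } x\in P_k\}.$$
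This polytope is defined by finitely many inequalities, each of polynomial bit length. Given a separation oracle for such a polytope, the ellipsoid method finds a point in it or reports that it is empty, in polynomial time [GLS88].

We answer a query $x$ as follows. If $x\notin P_k$, we return a violated constraint of $P_k$. Otherwise we compute $\mathsf{Bad}(x)$ with $nm$ value queries. If $x(\mathsf{Bad}(x))>k/2$, we return the inequality $y(\mathsf{Bad}(x))\le k/2$, which holds on $Q$ and fails at $x$. In the remaining case we stop, since $x$ is the point required in Line 1.

All answers given before stopping are correct answers for $Q$, and every point of $Q$ is also acceptable in Line 1. So the search fails only if $Q$ is empty. By Claim 2.4, $Q$ contains the indicator vector of every $(k,\theta)$-matching.

**The value of the output.** Condition on a pair $(i,j)\notin\mathsf{Bad}(x)$ being sampled. Test (a) fails with probability at most $2/(12\lambda)\le1/12$.

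For an integer $s\ge1$, let $B_s$ be the largest set of the form $B(j,r)\setminus\{j\}$ with weight less than $s\lambda$. If test (b) fails, then by (3) there is an $s$ such that at least $s$ sampled pairs have their slot in $B_s$. The sampling probabilities of these pairs sum to less than $s/12$. A union bound over $s$-element sets of pairs shows that (b) fails with probability at most
$$\sum_{s\ge1}\frac{(s/12)^s}{s!}\le\sum_{s\ge1}\Big(\frac e{12}\Big)^s<0.3.$$
So the pair is returned with probability at least $1/2$.

The pairs outside $\mathsf{Bad}(x)$ have mass at least $k/2$. The expected number of returned pairs is therefore at least
$$\frac k2\cdot\frac1{12\lambda}\cdot\frac12=\frac k{96\gamma}.$$
By (a), they form a matching. By (b) and monotonicity, each has value at least $V_i(j,T_j(x))\ge\theta/\beta$. This proves Lemma 2.2. ∎

## 3 Truthful Mechanisms

### 3.1 Private Values for Every Slot

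In this subsection the slots lie in $\mathbb R^D$ and $\gamma=\gamma_D$. The discount $\delta$ is public, and advertiser $i$ privately knows $(v_{i,j})_j$.

**Theorem 3.1.** *There are polynomial-time truthful-in-expectation mechanisms with ratio $4\gamma$ for every product model, and $48\gamma\lceil\log_22m\rceil$ for every additive model.*

For public coefficients $a(z,j)\in[0,1]$, consider the program
$$\max\sum_{i,j}v_{i,j}x_{i,j}\quad\text{s.t.}\quad x\ge0,\quad\sum_jx_{i,j}\le1\ \ \forall i,\quad\sum_{i,j}a(z,j)\,x_{i,j}\le\gamma\ \ \forall z\in[m].\tag{LP}$$

**Lemma 3.2.** *Let $\alpha>0$. Suppose a public function $\Phi$ of a slot $j$ and a multiset $J$ of slots has the following properties.*

1. *$\Phi(j,J)\ge\max\{0,\,1-\sum_{j'\in J}a(j,j')\}$.*
2. *$\Phi(j,J)=0$ if $j\in J$, and $\alpha\,\Phi(j,J)\le\delta(j,J\cup\{j\})$ always, where $\delta$ ignores multiplicities.*
3. *$\Phi$ is computable in polynomial time, as is its expectation when $J$ comes from independent draws with given distributions.*

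*Then there is a polynomial-time truthful-in-expectation mechanism whose expected welfare is $\alpha/(4\gamma)$ times the optimum of (LP).*

*Proof.* Solve (LP) for the reported values. Independently, each advertiser $i$ draws slot $j$ with probability $x_{i,j}/(2\gamma)$, and otherwise draws nothing. Let $S$ be the set of drawn slots, and let $J_i$ be the multiset drawn by advertisers other than $i$. By property 1 and the constraint for $z=j$,
$$\varphi_{i,j}:=\mathbb E[\Phi(j,J_i)]\ge1/2.$$
If $i$ drew $j$ and $\Phi(j,J_i)>0$, show her ad in $j$ with probability
$$\frac{\alpha\,\Phi(j,J_i)}{2\,\varphi_{i,j}\,\delta(j,S)}\le1.$$
Fill all other slots of $S$ with house ads. By property 2, no slot is assigned twice.

The expected discount that $i$ receives at $j$, counted as zero when she is not shown there, is exactly $\alpha x_{i,j}/(4\gamma)$. Charge the VCG payments of (LP), multiplied by $\alpha/(4\gamma)$. For every report, an advertiser's expected utility is this fixed multiple of her utility in the fractional VCG mechanism. Truthfulness and the welfare bound follow. ∎

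*Proof of Theorem 3.1.* Fix an optimal matching $M^*$ and let $S^*=S(M^*)$.

**Product models.** The slots are distinct, so we may set $\kappa(0)=0$. Take
$$a(z,j)=1-\kappa(d(z,j)),\qquad\Phi(j,J)=\prod_{j'\in J}\kappa(d(j,j')),\qquad\alpha=1.$$
Properties 1 and 2 hold because all factors lie in $[0,1]$. Property 3 holds because the expectation factors over the draws.

It remains to show that (LP) has value at least $\mathsf{OPT}$. Set $x_{i,j}=\delta(j,S^*)$ on $M^*$ and zero elsewhere. Fix $z$, and list the slots of $S^*$ in one class of (1) as $j_1,j_2,\dots$, by nondecreasing distance from $z$. Put $\kappa_l=\kappa(d(z,j_l))$. For $h>l$ we have $d(j_l,j_h)\le d(z,j_h)$, so $\delta(j_l,S^*)\le\prod_{h>l}\kappa_h$. The class therefore contributes at most
$$\sum_l(1-\kappa_l)\prod_{h>l}\kappa_h=1-\prod_h\kappa_h\le1$$
to the constraint for $z$. Hence $x$ is feasible, and its objective is $\mathsf{OPT}$.

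**Additive models.** Let $T=\lceil\log_22m\rceil$ and choose $t\in[T]$ uniformly. Set $a(z,z)=1$. For $j\ne z$, let $a(z,j)$ be $\min\{1,f(d(z,j))/\tau_t\}$, rounded up to a multiple of $1/m$. Take
$$\Phi(j,J)=\max\Big\{0,\,1-\sum_{j'\in J}a(j,j')\Big\},\qquad\alpha=2^{-t}.$$
If $\Phi>0$, the interference is below $\tau_t$, which gives property 2. Property 3 follows by convolving distributions on multiples of $1/m$.

Let $M_t$ consist of the pairs of $M^*$ with discount at least $2^{-t}$. Each has interference at most $\tau_t$. Fix $z$ and one class of (1), and let $j_1$ be the slot of $M_t$ in that class nearest to $z$. Every other slot $j$ of $M_t$ in the class has $f(d(z,j))\le f(d(j_1,j))$. Their unrounded coefficients thus sum to at most $1$, and $j_1$ adds at most $1$. Rounding adds at most $1$ over all classes. The total is at most $2\gamma+1\le3\gamma$, so $\frac13\mathbf 1_{M_t}$ is feasible.

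Ads with discount below $2^{-T}$ contribute at most $\frac12\max v_{i,j}\le\mathsf{OPT}/2$ in total. Every other ad lies in some $M_t$ for which $2^{-t}$ is at least half of its discount. Hence
$$\sum_{t\in[T]}2^{-t}\sum_{(i,j)\in M_t}v_{i,j}\ge\mathsf{OPT}/4.$$
By Lemma 3.2, the expected welfare is at least $\mathsf{OPT}/(48\gamma T)$. ∎

### 3.2 Private Values per Click

Now let $V_i(j,S)=w_i\,c_i(j,S)$, where only the number $w_i\ge0$ is private.

**Theorem 3.3.** *Suppose the public functions $c_i$ satisfy either case of Theorem 2.1, with ratio $\rho$. There is a polynomial-time universally truthful mechanism with ratio $O(\rho\log m)$. If all $c_i$ are equal, there is one with ratio $8\rho$.*

Both parts apply known reductions to Theorem 2.1. We include the proofs in Appendix A.

## 4 Hardness of Additive Models

In this section $f$ and $g$ are step functions listed in the input, and all values are known.

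**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there is $D=O(1/\varepsilon)$ such that additive models in $\mathbb R^D$ have no randomized polynomial-time $(\log m)^{1-\varepsilon}$-approximation, unless NP has randomized algorithms with running time $2^{(\log N)^{O(1)}}$ on inputs of size $N$.*

**Theorem 4.2.** *For additive models in the plane, approximating the optimal welfare within any constant factor is NP-hard.*

Both reductions pass through the following intermediate problem.

**Definition 4.3** (Footprint system). A *footprint system* consists of a finite set $U$, a positive rational probability measure $\mu$ on $U$, and a nonempty set $\mathcal G$ of groups. Each group has a list of subsets of $U$, called its *footprints*. For $Z\subseteq U$, let $\mathsf{cov}(Z)$ be the fraction of groups that have a footprint contained in $Z$.

A *realization* in $\mathbb R^D$ consists of distinct rational points $p_u$, $u\in U$, and a nonconstant rational affine function for each footprint $F$. This function must be negative at $p_u$ for $u\in F$ and positive at $p_u$ for $u\notin F$.

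**Lemma 4.4.** *Given an integer $q\ge2$ and a footprint system realized in $\mathbb R^D$, with description length $s$, one can construct in time $(sq)^{O(q)}$ an additive instance in $\mathbb R^D$ such that:*

1. *If some $Z$ has $\mu(Z)\le1/q$ and $\mathsf{cov}(Z)=1$, then $\mathsf{OPT}\ge q/2$.*
2. *If $a,b\ge0$ and $\mathsf{cov}(Z)\le a\,\mu(Z)+b$ for all $Z$, then $\mathsf{OPT}\le a+bq+4$.*

We obtain footprint systems from Label Cover. An instance consists of a regular bipartite graph $(X,E)$, an alphabet $\Sigma$, and a map $\pi_{e,x}:\Sigma\to\Sigma$ for each edge $e$ and endpoint $x$. Labels $\sigma,\sigma'$ on $x,y$ *satisfy* the edge $e=xy$ if $\pi_{e,x}(\sigma)=\pi_{e,y}(\sigma')$.

**Theorem 4.5** ([ALMSS98, Raz98], in the regular form used in [HK03]). *There is a constant $A$ with the following property. For every integer $q\ge2$, a 3SAT formula of size $N$ can be converted in time $N^{O(\log q)}$ into a Label Cover instance with $2\le|\Sigma|\le q^A$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a $q^{-3}$ fraction of the edges.*

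### 4.1 Proof of Lemma 4.4 via Nested Sites

We nest $q$ scaled copies of the system. To earn value at one scale, an allocation must give up all finer copies that lie under the footprints it uses.

**The slots.** A *site* of depth $t\in\{0,\dots,q-1\}$ is a word $w\in U^t$. Its weight $\mu(w)$ is the product of the measures of its letters, so the weights at each depth sum to $1$. A site is *below* a word if it has that word as a prefix, possibly with equality.

For each group and each footprint in its list, a site of depth $t$ has a *cluster* of $q^{2t}$ slots.

**Claim 4.6.** *In time $(sq)^{O(q)}$ one can choose radii $r_0>\dots>r_q$ and place the slots in $\mathbb R^D$ so that the following holds. Let $j$ be a slot of a site $w$ of depth $t$, in a cluster with footprint $F$.*

- *(G1) Every other slot is farther than $r_{t+1}$ from $j$.*
- *(G2) A slot of another site is within $r_t$ of $j$ if and only if that site is below $wu$ for some $u\in F$.*
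- *(G3) If $t\ge1$, every slot of $w$ is within $r_{t-1}$ of $j$.*

The proof replaces halfspaces by large balls and is deferred to Appendix B.

**The advertisers.** A site $w$ of depth $t$ has $q^{2t}$ advertisers for each group, and so $K_t=|\mathcal G|q^{2t}$ advertisers in all. Each has value $\mu(w)q^t/K_t$ for the slots in her group's clusters at $w$, and value zero elsewhere.

**The discount.** Let $\Lambda=m+1$. Set $f(r)=\Lambda^t$ for the largest $t\le q$ with $r\le r_t$, and $f(r)=0$ for $r>r_0$. Set $g(I)=q^{-t}$ for the smallest $t<q$ with $I<K_t\Lambda^t$, and $g(I)=0$ if there is none. We say that an ad has *rank* $t$ if its discount is $q^{-t}$.

**Proof of the first statement.** Use the sites that have no letter in $Z$. At each such site, assign the advertisers of every group to one cluster whose footprint lies in $Z$.

Consider an ad at depth $t$. By (G2), only the other $K_t-1$ ads of its site can be within distance $r_t$. By (G1), each contributes at most $\Lambda^t$ to its interference. All more distant ads together contribute at most $m\Lambda^{t-1}<\Lambda^t$. So its discount is at least $q^{-t}$, and each used site $w$ earns at least $\mu(w)$. The welfare is at least
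$$\sum_{t<q}(1-1/q)^t\ge(1-1/e)\,q\ge q/2.$$

**Proof of the second statement.** Take an optimal matching and delete all ads with $v_{i,j}=0$. Call a site of depth $t$ *active* if it displays more than $K_t/q$ ads. We bound the welfare of a site $w$ of depth $t$ in three parts.

- *Rank above $t$.* There are at most $K_t$ such ads, so they earn at most $\mu(w)/q$.

- *Rank $l<t$.* If such an ad exists, then by (G3) the site displays at most $K_l$ ads. The ads of rank $l$ thus earn at most $\mu(w)q^{t-l}K_l/K_t=\mu(w)q^{l-t}$. The sum over $l<t$ is at most $2\mu(w)/q$.

- *Rank $t$.* Each such ad earns $\mu(w)/K_t$, so an inactive site gets at most $\mu(w)/q$ from them. Suppose $w$ is active. Let $Z_w$ be the set of letters $u$ such that no active site is below $wu$. A deeper active site has more than $K_{t+1}/q\ge K_t$ ads. By (G2), an ad of rank $t$ must therefore use a footprint contained in $Z_w$. These ads earn at most $\mu(w)\,\mathsf{cov}(Z_w)$.

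The sites have total weight $q$, so
$$\mathsf{OPT}\le4+bq+a\sum_{w\text{ active}}\mu(w)\mu(Z_w).$$
Consider the words $wu$ with $w$ active and $u\in Z_w$. If one were a proper prefix of another, $w'u'$, then the active site $w'$ would be below $wu$, which is impossible. So a random word in $U^q$ starts with at most one of them, and the last sum is at most $1$. ∎

### 4.2 Almost Logarithmic Hardness

*Proof of Theorem 4.1.* We prove hardness of $(\log m)^{1-3\varepsilon}$ for $\varepsilon<1/3$, which suffices. Given a formula of size $N$, let $q=\lceil(\log N)^{1/\varepsilon}\rceil$ and $k=\lceil A/\varepsilon\rceil$. Apply Theorem 4.5 with this $q$.

**Encoding the labels.** We assign to each label $\sigma$ a set $\Gamma(\sigma)\subseteq[k]\times[q]$ with one element in each of the $k$ rows, so that
$$\text{every }Y\subseteq[k]\times[q]\text{ with }|Y|\le q^{1-\varepsilon}\text{ contains }\Gamma(\sigma)\text{ for fewer than }2kq\text{ labels }\sigma.\tag{4}$$
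Choose all elements independently and uniformly. A fixed $Y$ contains $\Gamma(\sigma)$ with probability at most $q^{-\varepsilon k}\le1/|\Sigma|$. It therefore violates (4) with probability at most $1/(2kq)!<2^{-kq}$. There are at most $2^{kq}$ sets $Y$, so a valid encoding exists. Exhaustive search finds one in time $2^{q^{O(1)}}$.

**The footprint system.** Let $U=X\times[k]\times[q]$, with the uniform measure. The groups are the edges. For each pair $(\sigma,\sigma')$ that satisfies an edge $xy$, that edge has the footprint
$$(\{x\}\times\Gamma(\sigma))\cup(\{y\}\times\Gamma(\sigma')).$$
Identify $U$ with $\{1,\dots,|U|\}$ and use the moment curve $p_u=(u,u^2,\dots,u^{4k})$. Since $|F|=2k$, the expression $\prod_{u'\in F}(u-u')^2-\frac12$ is an affine function of $p_u$. It is negative on $F$ and positive elsewhere. This gives a realization in dimension $D=4k$.

**Completeness.** If a labeling $(\sigma_x)$ satisfies every edge, take $Z=\bigcup_x\{x\}\times\Gamma(\sigma_x)$. Then $\mu(Z)=1/q$ and $\mathsf{cov}(Z)=1$.

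**Soundness.** Suppose the formula is unsatisfiable, and fix $Z$. Call $x$ *heavy* if more than $q^{1-\varepsilon}$ elements of $Z$ have first coordinate $x$. At most a $kq^\varepsilon\mu(Z)$ fraction of vertices are heavy. By regularity, they touch at most a $2kq^\varepsilon\mu(Z)$ fraction of edges.

By (4), every other vertex $x$ has fewer than $2kq$ labels $\sigma$ with $\{x\}\times\Gamma(\sigma)\subseteq Z$. Choose one of them at random, if there is one. A covered edge with no heavy endpoint is then satisfied with probability at least $(2kq)^{-2}$. So these edges form at most a $(2kq)^2q^{-3}$ fraction, and
$$\mathsf{cov}(Z)\le2kq^\varepsilon\mu(Z)+4k^2/q.$$

**The gap.** By Lemma 4.4, $\mathsf{OPT}\ge q/2$ for a satisfiable formula, and $\mathsf{OPT}\le2kq^\varepsilon+4k^2+4$ otherwise. For fixed $\varepsilon$, the gap is $\Omega(q^{1-\varepsilon})$.

The system has description length $N^{O(\log q)}$. The reduction therefore takes quasi-polynomial time, and
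$$\log m=O(q\log q\log N)=O(q^{1+\varepsilon}\log q).$$
Hence $(\log m)^{1-3\varepsilon}=o(q^{1-\varepsilon})$. A randomized $\rho$-approximation returns welfare at least $\mathsf{OPT}/(2\rho)$ with probability at least $1/(2\rho)$. Repeating such an algorithm with $\rho=(\log m)^{1-3\varepsilon}$ would decide satisfiability. ∎

### 4.3 Hardness in the Plane

Halfplanes cannot cut out arbitrary small sets, but they can cut out the root-to-leaf paths of a tree.

*Proof of Theorem 4.2.* Fix an integer $R\ge2$ and let $L=2R\cdot2^R$. Use Theorem 4.5 to obtain Label Cover with a constant alphabet and soundness at most $1/(LR^3)$.

A *move* is a pair $(x,\sigma)\in X\times\Sigma$. A *test* is an edge $e$ together with a function $\chi:\Sigma\to\{0,1\}$. The move *passes* the test in two cases:

- $x$ is the left endpoint of $e$ and $\chi(\pi_{e,x}(\sigma))=0$;
- $x$ is the right endpoint of $e$ and $\chi(\pi_{e,x}(\sigma))=1$.

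A uniformly random test contains $x$ with probability $2/|X|$, and a fixed move passes it with probability $1/|X|$.

**The footprint system.** Let $U$ be the set of nonempty sequences of at most $L$ moves. Put $W=\frac1L\sum_{h=1}^L|\Sigma|^h$, and give each sequence of length $h$ the measure $|X|^{-h}/(LW)$. Let $q=\lfloor W\rfloor$. This is a constant with $R\le q$ and $W\le2q$.

A group is a sequence of $L$ tests. It has one footprint for each sequence of $L$ moves that passes these tests in order, namely the set of nonempty prefixes of that sequence.

To realize the system, number the sequences of length $L$ lexicographically. The extensions of $u\in U$ are the integers in an interval $(l_u,l'_u)$ with half-integer endpoints. Put $p_u=(l_u+l'_u,\ l_ul'_u)$. The intervals are distinct, so the points are distinct. Sequence number $z$ has prefix $u$ exactly when
$$z^2-z\,(l_u+l'_u)+l_ul'_u<0.$$
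The left side is affine in $p_u$ and is never zero.

**Completeness.** Given a satisfying labeling, let $Z$ contain the sequences all of whose moves agree with it. Then $\mu(Z)=1/W\le1/q$. Every test is passed by one of its two labeled endpoints, so $\mathsf{cov}(Z)=1$.

**Soundness.** Suppose the formula is unsatisfiable, and fix $Z$. Reveal a random group in the order $e_1,\chi_1,e_2,\chi_2,\dots$. A sequence of length $h$ is *alive* if all its nonempty prefixes lie in $Z$ and it passes the first $h$ tests. The group is covered exactly when some sequence of length $L$ is alive.

The *candidates* at step $h$ are the sequences in $Z$ that extend an alive sequence of length $h-1$ by a move at an endpoint of $e_h$. We distinguish three kinds of steps.

- A step is *wide* if it has more than $R$ candidates. A sequence of length $h$ in $Z$ is a candidate with probability at most $2|X|^{-h}$. So the expected total number of candidates is at most $2LW\mu(Z)$. By Markov's inequality, more than $L/2$ steps are wide with probability at most $4W\mu(Z)/R$.

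- A step is *lucky* if it is not wide and two candidates end at opposite endpoints of $e_h$ with labels that satisfy it. Given the earlier tests, each vertex has a fixed list of labels that would end its candidates. Choosing a random label from each nonempty list of size at most $R$ shows that the step is lucky with probability at most $R^2/(LR^3)$. So some step is lucky with probability at most $1/R$.

- Every other step is *ordinary*, and this is determined before $\chi_h$ is revealed. In an ordinary step, no projected label occurs at both endpoints. Prescribing at most $R$ bits of $\chi_h$ therefore makes every candidate fail. The probability that an alive sequence remains after $L/2$ ordinary steps is at most $(1-2^{-R})^{L/2}\le e^{-R}\le1/R$.

If at most $L/2$ steps are wide and none is lucky, then at least $L/2$ are ordinary. Hence
$$\mathsf{cov}(Z)\le\frac{4W}R\,\mu(Z)+\frac2R.$$

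**The gap.** Lemma 4.4 gives $\mathsf{OPT}\ge q/2$ for a satisfiable formula. Otherwise it gives $\mathsf{OPT}\le(4W+2q)/R+4\le14q/R$. Since $L$ and $q$ are constants, the reduction takes polynomial time. The gap $R/28$ can be made arbitrarily large. ∎

## A Omitted Proofs in Section 3

*Proof of Theorem 3.3.* For the analysis, number the advertisers so that $w_1\ge w_2\ge\cdots$. We may assume $\mathsf{OPT}>0$.

**Advertiser-specific click models.** Discard advertisers with $c_i\equiv0$. Before numbering the others, rescale $c_i$ and $w_i$ inversely so that $\max_jc_i(j,\{j\})=1$. Let $T=\lceil\log_2m\rceil$. Run one of the following, each with probability $1/2$.

1. Hold a second-price auction for being shown alone in one's best slot.
2. Sample each advertiser with probability $1/2$. Let $p$ be $2^{-t}$ times the largest sampled bid (zero if the sample is empty), for a uniform $t\in\{0,\dots,T\}$. Run Theorem 2.1, with the public valuations $c_i$, on the unsampled advertisers who bid at least $p$. Charge $p$ per click.

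In the second branch, an unsampled advertiser's bid decides only whether she participates, at a price she does not influence. So the mechanism is universally truthful.

Let $z_i\le1$ be the clicks of advertiser $i$ in an optimal matching, and let $C=\{i\ne1:w_i\ge w_1/m\}$. Then
$$\mathsf{OPT}\le2w_1+\sum_{i\in C}w_iz_i.$$
By monotonicity, the second branch has expected welfare at least $p/\rho$ times the sum of $z_i$ over its participants.

Fix $i\in C$. With probability at least $1/(4(T+1))$ in that branch, advertiser $1$ is sampled, $i$ is not, and $w_i/2\le p\le w_i$. The overall expected welfare is therefore at least
$$\frac{w_1}2+\frac1{16\rho(T+1)}\sum_{i\in C}w_iz_i=\Omega\Big(\frac{\mathsf{OPT}}{\rho\log m}\Big).$$

**A common click model.** We follow [HWZ11]. Pad the bids with zeros, and let $T=\lceil\log_28m\rceil$. Let $\Omega$ be the set of nonincreasing vectors $\omega\in\{0,2^{-T},\dots,\frac12,1\}^m$ in which $\omega_i$ depends only on $\lceil\log_2i\rceil$. Such a vector is specified by a monotone sequence of $O(\log m)$ terms with $O(\log m)$ possible values. Hence $|\Omega|=m^{O(1)}$.

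Before reading the bids, run Theorem 2.1 on each $\omega\in\Omega$ and record the occupied set $S_\omega$. Then run VCG over all matchings that occupy one of these sets. The best matching onto a fixed set is found by sorting. The range does not depend on the bids, so the mechanism is universally truthful.

Scale the bids so that $w_1=1$. Let $\omega_i$ be $w_{2^{\lceil\log_2i\rceil}}$, rounded down to an allowed value. Then $\omega\in\Omega$ and
$$w_{2i-1}/2-2^{-T}\le\omega_i\le w_i.$$
If $z_1\ge z_2\ge\cdots$ are the click rates in an optimal matching, then
$$\sum_i\omega_iz_i\ge\frac12\sum_iw_{2i-1}z_i-\frac{z_1}8\ge\frac{\mathsf{OPT}}4-\frac{\mathsf{OPT}}8.$$
So $S_\omega$ supports expected welfare at least $\mathsf{OPT}/(8\rho)$ under $\omega$, and at least as much under $w$. ∎

## B Omitted Proofs in Section 4

*Proof of Claim 4.6.* **From halfspaces to unit balls.** Consider the negative halfspace of a footprint, and let $z$ be the point of its boundary nearest the origin. Replace the halfspace by the ball of radius $\varrho$ inside it that is tangent at $z$.

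If a point $p$ has signed distance $h$ from the boundary, positive outside, then its squared distance from the center is
$$\varrho^2+2\varrho h+|p-z|^2.$$
For the points $p_u$ we have $|h|\ge2^{-\mathrm{poly}(s)}$ and $|p_u-z|\le2^{\mathrm{poly}(s)}$. So one radius $\varrho=2^{\mathrm{poly}(s)}$ preserves all memberships, with a margin.

Scale by $1/\varrho$. Perturb the centers to distinct rational points $y_F$, one for each occurrence of a footprint in a list. For some rational $\eta=2^{-\mathrm{poly}(s)}$, the points $p_u$ and $y_F$ now have norm at most $2$, are pairwise at least $\eta$ apart, and satisfy
$$|y_F-p_u|<1-\eta\ \text{ if }u\in F,\qquad|y_F-p_u|>1+\eta\ \text{ if }u\notin F.\tag{5}$$

**Placing the slots.** Let $r_t=\xi^t$, where $\xi=\eta/(100q^{2q})$. Give the empty word the origin $o=0$. For $w$ of depth $t$, put $o_{wu}=o_w+r_tp_u$. Place the cluster of $F$ at $w$ on a segment starting at $o_w+r_ty_F$, with spacing $2r_{t+1}$. All coordinates have $\mathrm{poly}(s,q)$ bits.

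This cluster lies within $\eta r_t/4$ of $o_w+r_ty_F$. By induction from the deepest sites, all slots below $w$ lie within $3r_t$ of $o_w$. In particular, all slots below $wu$ lie within $3r_{t+1}\le\eta r_t/4$ of $o_w+r_tp_u$.

**Checking the properties.** Call the clusters of $w$ and the subtrees of its children the *parts* of $w$. Different parts are at distance at least $\eta r_t/2>r_{t+1}$.

Now take a slot below $w$ and a slot that is not below $w$. They lie in different parts of some proper ancestor of $w$, so their distance exceeds $r_t$.

These two facts and the spacing within clusters give (G1). The second fact gives (G2) for sites that are not below $w$. For a site below $wu$, the distance from $j$ differs from $r_t|y_F-p_u|$ by at most $\eta r_t/2$, so (G2) follows from (5). Finally, the slots of $w$ have diameter at most $6r_t\le r_{t-1}$, which is (G3). ∎
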